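# Rejection in Abstract Argumentation: What Is on Top of the Tower?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rejection conditions (RCs) attach a formula or a logic program to each argument of an argumentation framework. Fichte, Hecher, Mahmood, and Meier described the cost of reasoning with RCs by towers of exponentials with $\Theta(k)$ on top, where $k$ is the primal treewidth. This leaves a constant factor in $k$ open. For the cases that are at least double exponential, we reduce the gap to an additive constant. Our lower bounds assume the exponential time hypothesis and hold already for pathwidth.

Under conflict-free, admissible, complete, and stable semantics, the dependence on $k$ is $2^{\Theta(2^k)}$ for propositional RCs, $2^{\Theta(3^k/\sqrt k)}$ for tight RCs, and $2^{2^{\Theta(2^k)}}$ for disjunctive RCs. For normal RCs it is $2^{\mathrm{Fub}(k\pm O(1))}$, where $\mathrm{Fub}$ denotes the ordered Bell numbers. We obtain the same precision for stage and semi-stable semantics, including credulous reasoning in frameworks without RCs.

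## 1 Introduction

Dung's argumentation frameworks (AFs) [4] evaluate sets of arguments by their attacks alone. Fichte, Hecher, Mahmood, and Meier [9] add a *rejection condition* (RC) to every argument and keep an extension only if the RCs of its members are jointly inconsistent. Their main result classifies reasoning in these frameworks by the language of the RCs. In terms of the treewidth $k$, it gives bounds $\mathsf{tower}(i,\Theta(k))$ of heights $i\le 4$ [9, Table 1].

Such a bound fixes the height of the tower but says little about its top. For instance, it does not distinguish $2^{2^k}$ from $2^{16^k}$. Propositional and tight RCs receive the same bound, and normal programs are left unclassified. We therefore ask which function stands on top of the tower.

Table 1 gives the answer. An entry $F$ means that, for some constant $c$, time $2^{F(k+c)}$ suffices and time $2^{F(k-c)}$ does not, unless the exponential time hypothesis (ETH) fails. Polynomial factors in the input size are omitted.

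| RC | conf, adm, comp, stab | stag | semiSt | stag\*, semiSt\* |
|---|---|---|---|---|
| Simple | not treated | $3^k/\sqrt k$ | $4^k/\sqrt k$ | $3^k/\sqrt k$, resp. $4^k/\sqrt k$ |
| Prop. | $2^k$ | $3^k/\sqrt k$ | $4^k/\sqrt k$ | $2^{2^k}$ |
| Tight | $3^k/\sqrt k$ | $3^k/\sqrt k$ | $4^k/\sqrt k$ | $2^{3^k/\sqrt k}$ |
| Normal | $\mathrm{Fub}(k)$ | $\mathrm{Fub}(k)$ | $\mathrm{Fub}(k)$ | $2^{\mathrm{Fub}(k)}$ |
| Disj. | $2^{2^k}$ | $2^{2^k}$ | $2^{2^k}$ | $2^{2^{2^k}}$ |

*Table 1: The exponent $F$ in the runtime $2^{F(k\pm O(1))}$, with lower bounds under ETH. The last column concerns credulous reasoning. The others concern both extension existence and credulous reasoning. The untreated entry is at most single exponential.*

The starred semantics need an explanation. By [9, Definition 5], a stage or semi-stable extension is first maximized in the AF and then tested against the RCs. The tower heights reported in [9] for these two semantics instead fit the opposite order, in which one maximizes among the sets that pass the test. We mark that variant by a star and solve both.

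**Contributions.**

1. We improve the bounds of [9] of height at least two from a multiplicative to an additive constant in the treewidth. Under ETH, this separates tight from propositional RCs.
2. We classify normal RCs. Their exponent is the ordered Bell number $\mathrm{Fub}(k)\sim k!/(2(\ln 2)^{k+1})$, up to a polynomial factor in $k$.
3. For the semantics as defined in [9], we solve credulous stage and semi-stable reasoning with propositional, tight, and disjunctive RCs with one exponential fewer than stated there.
4. For ordinary AFs, we show that credulous reasoning costs $2^{\Theta(3^k/\sqrt k)}$ under stage semantics and $2^{\Theta(4^k/\sqrt k)}$ under semi-stable semantics, assuming ETH.

**Related Works.** The bounds in [9] rest on those for quantified Boolean formulas [3, 11], which have an unspecified factor on top. For stage and semi-stable reasoning in ordinary AFs, Fichte, Hecher, and Meier [10] give the upper bound $O(2^{2^{4k+1}})$ per decomposition node. They exclude $2^{2^{o(k)}}$ for semi-stable semantics. Bounds of the form $2^{2^{O(k)}}$ are also known for directed clique-width [21].

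For normal programs, Fichte and Hecher [8] use $3^s s!$ table rows on a bag of size $s$. Hecher [14, 15] shows that consistency needs time $2^{\Omega(k\log k)}$ under ETH. He also encodes assignments by orderings and derives a lower bound for projected counting. Our ordered partitions refine this use of orderings.

We borrow several further ideas. Sending addresses through a small separator comes from [19, 22] and is iterated in [11]. Our traces are the counter-witnesses of Jakl, Pichler, and Woltran [17]. The dynamic programming on attacks follows [5, 10], and the marker arguments are due to Dvořák and Woltran [6]. Our main tool, Lemma 4, gives for each class of programs a rectangle cover and a nearly as large fooling set in the sense of communication complexity [18].

## 2 Preliminaries

**Abstract Argumentation.** An AF is a finite digraph $(A,R)$ of arguments and attacks. The *range* $E^+$ of $E\subseteq A$ consists of $E$ and all arguments attacked by $E$. The set $E$ *defends* $a$ if it attacks all attackers of $a$. It is

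- *conflict-free* (conf) if it attacks none of its members;
- *admissible* (adm) if it is conflict-free and defends its members;
- *complete* (comp) if it is admissible and contains everything it defends;
- *stable* (stab) if it is conflict-free and $E^+=A$;
- *stage* (stag), resp. *semi-stable* (semiSt), if it is conflict-free, resp. admissible, and has $\subseteq$-maximal range among such sets.

A stable set is an extension under all six semantics.

**Answer Set Programs.** A program is a finite set of rules $a_1\vee\dots\vee a_l\leftarrow b_1,\dots,b_m,{\sim}c_1,\dots,{\sim}c_n$. A rule with empty head is a *constraint*. The *reduct* $P^K$ is obtained by deleting the rules with some $c_i\in K$ and dropping the remaining negative bodies. A set $K$ is an *answer set* if it is a minimal model of $P^K$, and $P$ is *consistent* if it has one.

A program is *normal* if all heads have at most one atom. It is *tight* if the digraph leading from head atoms to positive body atoms is acyclic. We use two standard facts.

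- The answer sets of a tight program are its *supported* models [1, 7]. These are the models $K$ in which every $x\in K$ has a rule whose body is true and whose head meets $K$ exactly in $x$.
- *Splitting* [20]: suppose no head atom of $P_2$ occurs in $P_1$. Then the answer sets of $P_1\cup P_2$ are the unions of an answer set $K$ of $P_1$ and an answer set of $P_2$ with the atoms of $P_1$ evaluated by $K$.

We treat CNF formulas as a further class of programs, for which consistent means satisfiable.

**Rejection Conditions.** A *rejection augmented AF* (RCF) [9] is a triple $G=(A,R,C)$, where $C$ maps each argument of the AF $(A,R)$ to a program. Arguments may occur as atoms. For $E\subseteq A$, let $C(E)=\bigcup_{a\in E}C(a)$ and
$$\mathcal P(E)=C(E)\cup\{a\leftarrow{}\mid a\in E\}\cup\{{}\leftarrow a\mid a\in A\setminus E\}.$$
For CNF formulas, the last two parts are unit clauses. The RCs are *propositional*, *tight*, *normal*, or *disjunctive* if $C(A)$ is a CNF formula, a tight program, a normal program, or an arbitrary program, respectively. They are *simple* if they are propositional and mention only arguments.

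We say that $E$ *survives* if $\mathcal P(E)$ is inconsistent. A *$\sigma$-extension of $G$* is a surviving $\sigma$-extension of $(A,R)$. A *stag\*-extension* is a surviving conflict-free set whose range is maximal among surviving conflict-free sets. We define semiSt\* likewise from admissible sets.

The problem $\mathsf{cons}_\sigma$ asks whether $G$ has a $\sigma$-extension, and $\mathrm{cred}_\sigma$ asks whether one contains a given argument. For the starred semantics, existence is just $\mathsf{cons}_{\mathrm{conf}}$ or $\mathsf{cons}_{\mathrm{adm}}$.

**Tree Decompositions and Treewidth.** The *primal graph* of $G$ has the arguments and atoms as vertices. It joins the ends of each attack, any two atoms of a rule, and each argument $a$ to the atoms of $C(a)$.

A *tree decomposition* (TD) assigns a bag $\chi(t)$ of vertices to each node $t$ of a rooted tree. Every edge must lie in a bag, and the nodes containing a given vertex must form a nonempty subtree. The *width* is the largest bag size minus one, and the *treewidth* is the least width of a TD. If the tree is a path, we have a *path decomposition*. A TD of optimal width $k$ with at most two children per node can be found in time $2^{O(k^3)}\mathrm{poly}(\|G\|)$ [2].

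**Counting.** The number $\mathrm{Fub}(s)$ counts the partitions of an $s$-set into a sequence of nonempty blocks; see [12] for its asymptotics. For $s\geq1$, choosing the first block gives
$$\mathrm{Fub}(s)=\sum_{j<s}\binom sj\mathrm{Fub}(j)\ \ge\ s\,\mathrm{Fub}(s-1).$$

**Proposition 1** (Hansel [13])**.** *At most $3^{\binom{j}{\lfloor j/2\rfloor}}$ families of subsets of a $j$-set are closed under taking subsets.*

For $d\in\{3,4\}$, we need the estimate
$$w_d(s):=\sum_{j=0}^s\binom sj(d-2)^{s-j}\binom j{\lfloor j/2\rfloor}=\Theta(d^s/\sqrt s).\tag{1}$$
Indeed, $\binom j{\lfloor j/2\rfloor}=\Theta(2^j/\sqrt{j+1})$. So the sum is $\Theta(d^s\,\mathbb E[(J+1)^{-1/2}])$ for $J$ binomial with parameters $s$ and $2/d$. The expectation is at least $(s+1)^{-1/2}$ and at most $\mathbb E[(J+1)^{-1}]^{1/2}\le (d/(2s+2))^{1/2}$. Moreover, the terms with even $j$ already sum to $\Omega((d^s+(d-4)^s)/\sqrt s)=\Omega(d^s/\sqrt s)$.

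**ETH and Exponents.** The *size* $n$ of a 3-CNF formula is its number of variables plus its number of clauses. By [16], ETH yields a $\delta>0$ such that 3-SAT cannot be solved in time $2^{\delta n}\mathrm{poly}(n)$.

Each function $F$ in Table 1 satisfies $F(k+1)\ge 2F(k)$ for $k\ge1$. Hence a constant factor in front of $F$ can be absorbed by a constant shift of $k$. We put $F(k)=1$ for $k\le 0$.

**Definition 2.** A problem *has exponent $F$* if there is a constant $c$ such that:

- **(U)** it can be solved in time $2^{F(k+c)}\mathrm{poly}(\|G\|)$, where $k$ is the treewidth of the primal graph;
- **(L)** under ETH, it cannot be solved in time $2^{F(k-c)}\mathrm{poly}(\|G\|)$, even if $k$ is the width of a path decomposition supplied with the input.

**Observation 3.** *Suppose a polynomial-time reduction from 3-SAT outputs path decompositions of width $k$ with $F(k-c_0)\le 2n$, for a constant $c_0$ and all large $n$. Then (L) holds.*

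*Proof.* We have $F(k-c_0-j)\le\max\{1,2^{1-j}n\}$. For a suitable constant $j$ and large $n$, this is at most $\delta n$. ∎

## 3 Cutting Rejection Conditions in Two

How much must two programs know about each other to decide whether their union is consistent? We show that the answer is given by
$$f_{\rm prop}(s)=2^s,\qquad f_{\rm tight}(s)=3^s/\sqrt s,\qquad f_{\rm normal}(s)=\mathrm{Fub}(s),\qquad f_{\rm disj}(s)=2^{2^s}.$$

**Lemma 4.** *Let $\Pi$ be one of these four classes and $f=f_\Pi$. Given a set $S$ of $s$ atoms, one can compute, in time polynomial in $f(s+1)$, a set $\Omega(S)$, a subset $\Omega^\circ(S)$, and programs $P_\omega,Q_\omega$ over $S$ for $\omega\in\Omega(S)$. Adding $P_\omega$ or $Q_\omega$ to a program in $\Pi$ keeps it in $\Pi$, and the following hold.*

1. *Let $P\cup Q$ be in $\Pi$, where $P$ and $Q$ share only atoms of $S$. Then $P\cup Q$ is consistent iff, for some $\omega$, both $P\cup Q_\omega$ and $P_\omega\cup Q$ are consistent.*
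2. *As $P$ ranges over $\Pi$, the set $\mathrm{type}_S(P):=\{\omega\mid P\cup Q_\omega\text{ is consistent}\}$ takes at most $2^{O(f(s+1))}$ values.*
3. *For $\omega,\omega'\in\Omega^\circ(S)$, the program $P_\omega\cup Q_{\omega'}$ is consistent iff $\omega=\omega'$. Moreover, $|\Omega^\circ(S)|\ge f(s-c_1)$ for a constant $c_1$ and all large $s$.*

*Proof.* The claims on computation and on staying in $\Pi$ are immediate from the constructions. For $M\subseteq S$, let
$$\mathrm{fix}(M)=\{{}\leftarrow{\sim}x\mid x\in M\}\cup\{{}\leftarrow x\mid x\in S\setminus M\}.$$

**Propositional.** Let $\Omega(S)=\Omega^\circ(S)=2^S$. Both $P_M$ and $Q_M$ are the unit clauses describing the assignment $M$ to $S$. The three claims follow directly.

**Tight.** Let $\Omega(S)$ consist of the pairs $\omega=(U,V)$ of disjoint subsets of $S$. The program $P_\omega$ consists of $\mathrm{fix}(U\cup V)$ and the facts $U$. The program $Q_\omega$ consists of $\mathrm{fix}(U\cup V)$ and the facts $V$.

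For (1), let $K$ be a supported model of $P\cup Q$. Let $U$ be the set of atoms of $K\cap S$ supported by a rule of $P$, and let $V=(K\cap S)\setminus U$. The restrictions of $K$ to the atoms of $P\cup Q_\omega$ and of $P_\omega\cup Q$ are supported models of these programs. Conversely, supported models of these two programs both meet $S$ in $U\cup V$. In the first, $U$ is supported by $P$, and in the second, $V$ is supported by $Q$. So their union is a supported model of $P\cup Q$.

For (2), fix $M\subseteq S$. The sets $U$ with $(U,M\setminus U)\in\mathrm{type}_S(P)$ are closed under subsets, because adding true atoms as facts preserves a supported model. By Proposition 1, there are at most $3^{w_3(s)}$ types.

For (3), take the $w_3(s)$ pairs with $|U|=\lfloor|U\cup V|/2\rfloor$. The program $P_{(U,V)}\cup Q_{(U',V')}$ is consistent iff $U\cup V'=U\cup V=U'\cup V'$. This forces $V\subseteq V'$ and $|V|=|V'|$, so it holds exactly for equal pairs.

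**Traces.** The last two cases use a common criterion. A *candidate* of $P$ for $M\subseteq S$ is a model $I\subseteq\mathrm{var}(P)\cup S$ of $P$ with $I\cap S=M$ such that no model $J\subsetneq I$ of $P^I$ has $J\cap S=M$. Its *trace* is
$$\{J\cap S\mid J\subsetneq I,\ J\models P^I\},$$
a family of proper subsets of $M$. If $P$ and $Q$ share only atoms of $S$, then:

> $(\ast)$ $P\cup Q$ has an answer set meeting $S$ in $M$ iff $P$ and $Q$ have candidates for $M$ with disjoint traces.

To see this, write a model of $P\cup Q$ as $I\cup I'$, where $I\models P$, $I'\models Q$, and both meet $S$ in $M$. A smaller model of the reduct is a union of models $J\subseteq I$ of $P^I$ and $J'\subseteq I'$ of $Q^{I'}$ that agree on $S$, with at least one inclusion strict. Such a pair with $J\cap S=M$ exists iff $I$ or $I'$ is not a candidate. For candidates, such a pair with $J\cap S\ne M$ exists iff the traces intersect. This proves $(\ast)$.

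Each program $P_\omega$ or $Q_\omega$ below consists of $\mathrm{fix}(M)$ and negation-free rules over $M$ with nonempty heads. Its only candidate is $M$. The trace consists of the proper subsets of $M$ that satisfy those rules.

**Disjunctive.** Let $\Omega(S)$ consist of the pairs $\omega=(M,\mathcal T)$, where $M\subseteq S$ and $\mathcal T$ is a family of proper subsets of $M$. For $N\subsetneq M$, the only subset of $M$ that violates the rule $\bigvee(M\setminus N)\leftarrow N$ is $N$. Adding such rules to $\mathrm{fix}(M)$, we build $P_\omega$ with trace $\mathcal T$ and $Q_\omega$ with the complementary trace.

By $(\ast)$, $P\cup Q_\omega$ is consistent iff $P$ has a candidate for $M$ with trace contained in $\mathcal T$. Likewise, $P_\omega\cup Q$ is consistent iff $Q$ has one with trace disjoint from $\mathcal T$. This gives (1). Claim (2) follows from $|\Omega(S)|\le 2^{s+2^s}\le f(s+1)$.

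For (3), take $M=S$ and $|\mathcal T|=2^{s-1}$. Consistency of $P_\omega\cup Q_{\omega'}$ means $\mathcal T\subseteq\mathcal T'$, which here means equality. For $s\geq 2$ there are $\binom{2^s-1}{2^{s-1}}\ge f(s-2)$ such pairs.

**Normal.** An element $\omega\in\Omega(S)$ is a possibly empty sequence $B_1,\dots,B_m$ of disjoint nonempty subsets of $S$. The blocks are marked *left* and *right* alternately, starting with either mark. Put $N_i=B_1\cup\dots\cup B_i$, $N_0=\emptyset$, and $M=N_m$. Let
$$P_\omega=\mathrm{fix}(M)\cup\{x\leftarrow N_{i-1}\mid B_i\text{ is left},\ x\in B_i\},$$
and define $Q_\omega$ in the same way from the right blocks. For $s\geq1$ we have $|\Omega(S)|\le2\sum_j\binom sj\mathrm{Fub}(j)=4\,\mathrm{Fub}(s)$, which gives (2).

The reduct of a normal program is Horn. Hence the trace of a candidate for $M$, together with $M$, is closed under intersection. For $N\subseteq M$, let $\mathrm{cl}(N)$ be the least member of this family that contains $N$. We claim:

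> $P\cup Q_\omega$ is consistent iff $P$ has a candidate for $M$ with $B_i\subseteq\mathrm{cl}(N_{i-1})$ for every left block $B_i$.

Suppose a candidate has this property. By induction, a set in both its trace and that of $Q_\omega$ contains $N_0,N_1,\dots,N_m=M$. This is impossible, so $(\ast)$ gives consistency. Now suppose a candidate has $B_i\not\subseteq N:=\mathrm{cl}(N_{i-1})$ for a left block $B_i$. Then $N$ lies in its trace. It also lies in the trace of $Q_\omega$, because the rules of earlier blocks have their heads in $N$ and the rules of later blocks have all of $B_i$ in their bodies. The claim follows by $(\ast)$. The symmetric claim holds for $P_\omega\cup Q$ and the right blocks.

We now prove (1). If $P\cup Q_\omega$ and $P_\omega\cup Q$ are consistent, the same induction shows that the two candidates given by the claims have disjoint traces. Conversely, take candidates of $P$ and $Q$ for some $M$ with disjoint traces, and start with $N_0=\emptyset$. While $N_{i-1}\ne M$, one of the two closure operators enlarges $N_{i-1}$. Let $N_i$ be the result. Mark $B_i=N_i\setminus N_{i-1}$ left if the operator was that of $P$, and right otherwise. Since $N_i$ is closed under the operator just used, the marks alternate. The claims apply to the resulting $\omega$.

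For (3), consider the $\mathrm{Fub}(s)$ sequences with $M=S$ and $B_1$ left. Let $U_\omega$ be the union of the left blocks. Let $e_\omega$ count the pairs $(y,x)\in(S\setminus U_\omega)\times U_\omega$ in which $y$ lies in an earlier block than $x$. The pair $(|U_\omega|,e_\omega)$ takes at most $s^3$ values. Let $\Omega^\circ(S)$ consist of the sequences with one most frequent value. For $s\ge6$,
$$|\Omega^\circ(S)|\ge\mathrm{Fub}(s)/s^3\ge\mathrm{Fub}(s-4).$$

The program $P_\omega\cup Q_\omega$ derives $S$ block by block, so it is consistent. Conversely, let $P_\omega\cup Q_{\omega'}$ be consistent for $\omega,\omega'\in\Omega^\circ(S)$. Then its rules derive all of $S$. Thus $U_{\omega'}\subseteq U_\omega$, and the two sets are equal by cardinality. So every atom heads exactly one rule and is derived strictly after the body of that rule.

Let a right atom $y$ precede a left atom $x$ in $\omega$. Then $y$ is derived before $x$, so $x$ is not in the body of the rule for $y$ in $Q_{\omega'}$. Hence $y$ precedes $x$ in $\omega'$ too. As $e_\omega=e_{\omega'}$, the two sequences order every pair of oppositely marked atoms alike. This information determines the sequence: the first block consists of the atoms preceded by no atom of the other mark, and we can delete it and repeat. Therefore $\omega=\omega'$. ∎

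**Example 5.** In the normal case, take $\omega=(\{x\},\{y\},\{z\})$ and $\omega'=(\{z\},\{y\},\{x\})$, both starting on the left. Apart from constraints, $P_\omega$ has the rules $x\leftarrow$ and $z\leftarrow x,y$. Together with the rule $y\leftarrow x$ of $Q_\omega$, they derive all three atoms. With the rule $y\leftarrow z$ of $Q_{\omega'}$, the atoms $y$ and $z$ only support each other, and no answer set exists.

## 4 How Hard Is Rejection, Exactly?

**Theorem 6.** *Let $\Pi$ be the class of propositional, tight, normal, or disjunctive RCs. Let $(\sigma,d)$ be $(\mathrm{stag},3)$ or $(\mathrm{semiSt},4)$. In the sense of Definition 2, whose lower bound assumes ETH:*

1. *For $\tau\in\{\mathrm{conf},\mathrm{adm},\mathrm{comp},\mathrm{stab}\}$, the problems $\mathsf{cons}_\tau$ and $\mathrm{cred}_\tau$ with RCs in $\Pi$ have exponent $f_\Pi(k)$.*
2. *The problems $\mathsf{cons}_\sigma$ and $\mathrm{cred}_\sigma$ have exponent $d^k/\sqrt k$ for simple, propositional, and tight RCs. They have exponent $f_\Pi(k)$ for normal and disjunctive RCs.*
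3. *The problem $\mathrm{cred}_{\sigma^\ast}$ has exponent $2^{f_\Pi(k)}$ for RCs in $\Pi$, and exponent $d^k/\sqrt k$ for simple RCs.*

Lemmas 7–9 give the upper bounds, and Lemmas 11–13 give the lower bounds. Throughout, $f=f_\Pi$.

### 4.1 Upper Bounds for Treewidth

Fix a TD of width $k$ with at most two children per node. Let $S_t$ be the intersection of $\chi(t)$ with the parent bag, and let $S_t=\emptyset$ at the root. Let $A_t$ be the set of arguments in the bags of the subtree at $t$.

Assign each argument to the topmost node that contains it. Assign each attack, and each pair $(a,r)$ with $r\in C(a)$, to one node whose bag contains all vertices involved. Such a node exists because these vertices form a clique. We call an object *below $t$* if it is assigned to $t$ or to a descendant of $t$. The arguments below $t$ are those in $A_t\setminus S_t$, and all attacks incident to them are below $t$.

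We describe nodes $t$ with two children $t_1,t_2$. Missing children are simply omitted.

**Lemma 7.** *Condition (U) holds in Theorem 6(1).*

*Proof.* For a labelling $\lambda\colon A_t\to\{\mathsf{in},\mathsf{out},\mathsf{und}\}$, let $\Lambda_t(a)$ be the set of labels $\lambda(b)$ over all attacks $(b,a)$ below $t$. Call $\lambda$ *legal* if every argument $a$ below $t$ satisfies
$$\lambda(a)=\mathsf{out}\iff\mathsf{in}\in\Lambda_t(a)$$
and, depending on $\tau$:

- for adm, $\lambda(a)=\mathsf{in}$ implies $\Lambda_t(a)\subseteq\{\mathsf{out}\}$;
- for comp, $\lambda(a)=\mathsf{in}$ iff $\Lambda_t(a)\subseteq\{\mathsf{out}\}$;
- for stab, $\lambda(a)\ne\mathsf{und}$.

At the root, legal labellings correspond to the $\tau$-extensions $E=\lambda^{-1}(\mathsf{in})$ of $(A,R)$. The range $E^+$ consists of the arguments not labelled $\mathsf{und}$.

Let $\mathcal P_t$ contain the rules $r$ of the pairs $(a,r)$ below $t$ with $\lambda(a)=\mathsf{in}$. For each argument $a$ below $t$, it also contains $a\leftarrow$ if $\lambda(a)=\mathsf{in}$, and ${}\leftarrow a$ otherwise. The *state* of a legal $\lambda$ consists of $\mathrm{type}_{S_t}(\mathcal P_t)$ and the pairs $(\lambda(a),\Lambda_t(a))$ for $a\in S_t\cap A$. By Lemma 4(2), the number of states at a node is at most
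$$Z=24^{k+1}\cdot2^{O(f(k+2))}=2^{O(f(k+2))}.$$

A labelling of $A_t$ is glued from labellings of $A_{t_1}$, $A_{t_2}$, and $\chi(t)\cap A$ that agree on the sets $S_{t_i}$. Its legality and its pairs $(\lambda(a),\Lambda_t(a))$ can be read off the child states and the bag labelling.

For the type, write $\mathcal P_t=\mathcal P_{t_1}\cup\mathcal P_{t_2}\cup P^0$, where $P^0$ is contributed by $t$ itself. Apply Lemma 4(1) to $\mathcal P_t\cup Q_\omega$, first with $P=\mathcal P_{t_1}$ and $S=S_{t_1}$, and then with $P=\mathcal P_{t_2}$ and $S=S_{t_2}$. This shows that $\omega\in\mathrm{type}_{S_t}(\mathcal P_t)$ iff there are $\omega_i\in\mathrm{type}_{S_{t_i}}(\mathcal P_{t_i})$ for which
$$P_{\omega_1}\cup P_{\omega_2}\cup P^0\cup Q_\omega$$
is consistent. This program has at most $k+1$ atoms, so we test it by brute force.

Hence all states that occur can be computed bottom-up in time $Z^{O(1)}\mathrm{poly}(\|G\|)$. At the root, $\mathcal P_t=\mathcal P(E)$, and the type is empty iff $E$ survives. For credulous reasoning, we allow only the label $\mathsf{in}$ on the query argument. ∎

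**Lemma 8.** *Condition (U) holds in Theorem 6(3) for RCs in $\Pi$.*

*Proof.* Use the labellings for conf or adm, as appropriate. Let $\lambda,\mu$ be legal at $t$. Say that $\mu$ *covers* $\lambda$ if $\lambda(a)\ne\mathsf{und}$ implies $\mu(a)\ne\mathsf{und}$ for all arguments $a$ below $t$. It covers *strictly* if, in addition, $\mu(a)\neq\mathsf{und}=\lambda(a)$ for one of them.

Extend the state of $\lambda$ by the set of pairs (state of $\mu$, strictness bit) over all $\mu$ that cover $\lambda$. Such a $\mu$ is glued from covering labellings at the children and a bag labelling, subject only to tests on $\chi(t)\setminus S_t$. So the transitions of Lemma 7 compute the extended state from those at the children and the bag labelling of $\lambda$.

There are at most $Z\cdot4^Z$ extended states per node, which gives time $2^{O(Z)}\mathrm{poly}(\|G\|)$. The query restricts $\lambda$ but not $\mu$. At the root, we accept if some surviving $\lambda$ is strictly covered by no surviving $\mu$. ∎

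**Lemma 9.** *Condition (U) holds in Theorem 6(2), and in Theorem 6(3) for simple RCs.*

*Proof.* We again extend the states for conf or adm, treating simple RCs as propositional. At a node $t$, only attacks below $t$ count. A *rival* of $\lambda$ is a conflict-free set $D\subseteq A_t$ whose range contains every argument $a$ below $t$ with $\lambda(a)\ne\mathsf{und}$. For semiSt, $D$ must also attack each of its attackers below $t$.

A rival has two bits. The first says that its range contains an argument below $t$ labelled $\mathsf{und}$. The second is used only for simple RCs. It says that $D$ falsifies the clause $r$ of some pair $(a,r)$ below $t$ with $a\in D$.

A *record* $(I,O,N,\beta)$ consists of three disjoint subsets of $S_t\cap A$ and a vector $\beta\in\{0,1\}^2$. For stag we require $N=\emptyset$. A rival $D$ *offers* the record if:

- $D\cap S_t=I$, and $D$ attacks all of $O$;
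- for semiSt, every attacker of $D$ in $S_t$ lies in $N$ or is attacked by $D$;
- the bits of $D$ are componentwise at least $\beta$.

Extend the state of $\lambda$ by the set of records offered by its rivals. For fixed $I,N,\beta$, the offered sets $O$ are closed under subsets. By Proposition 1 and (1), at most $3^{4w_d(k+1)}=2^{O(d^{k+1}/\sqrt{k+1})}$ sets of records occur.

To compute the records at $t$, choose offered records $(I_i,O_i,N_i,\beta_i)$ at the children and a set $I_0\subseteq\chi(t)\cap A$ with $I_0\cap S_{t_i}=I_i$. Using the attacks assigned to $t$, put
$$O_0=O_1\cup O_2\cup\{a\mid I_0\text{ attacks }a\},\qquad N_0=(N_1\cup N_2\cup\{a\mid a\text{ attacks }I_0\})\setminus O_0.$$
For stag, put $N_0=\emptyset$ instead. Require $I_0\cap O_0=\emptyset$ and $N_0\subseteq S_t$. Also require that each argument of $\chi(t)\setminus S_t$ is labelled $\mathsf{und}$ or lies in $I_0\cup O_0$.

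Let $\beta_0$ be the componentwise disjunction of $\beta_1$, $\beta_2$, and the bits that $I_0$ and $O_0$ witness on the objects assigned to $t$. Output all records $(I_0\cap S_t,O,N,\beta)$ with $O\subseteq O_0$, $N\supseteq N_0$, and $\beta\le\beta_0$.

Every output is offered by the union of $I_0$ and rivals that offer the chosen child records. Conversely, a rival $D$ at $t$ restricts to rivals at the children. Take $I_0=D\cap\chi(t)$ and the exact records of these restrictions, that is, those with largest $O$, smallest $N$, and largest $\beta$. This choice outputs everything that $D$ offers.

At the root, $E$ is a $\sigma$-extension of $(A,R)$ iff no offered record has its first bit set. With simple RCs, a set $D$ survives iff it falsifies a clause of $C(D)$. So a surviving $E$ is a $\sigma^\ast$-extension iff no offered record has both bits set. The total time is $2^{O(f(k+2)+d^{k+1}/\sqrt{k+1})}\mathrm{poly}(\|G\|)$, and the dominating term gives the stated exponent in each case. ∎

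### 4.2 Matching Lower Bounds under ETH

All reductions place one set $H$ of $s$ vertices in every bag and add only constantly many further vertices per bag.

**Collisions.** Let $\varphi$ be a 3-CNF formula of size $n$ with three literal occurrences per clause. Let $X$ consist of the variables of $\varphi$ and two new bits per clause. The bits of a clause point to one of its positions, through a fixed surjection $\{0,1\}^2\to\{1,2,3\}$. We identify assignments with subsets $X'\subseteq X$.

- The *left items* are the literals over the variables of $\varphi$. Each is its own *name* and is *enabled* if it is false.
- The *right items* are the pairs of a clause and a position. The *name* is the literal at that position. The item is *enabled* if the bits of the clause point there.

A *collision* of $X'$ is a pair of an enabled left item and an enabled right item with the same name. There is no collision exactly when every clause points to a true literal. Hence
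$$\varphi\text{ is satisfiable}\iff\text{some }X'\subseteq X\text{ has no collision.}\tag{2}$$

**Selecting and Comparing.** A *list* is a sequence of objects $1,\dots,m$, each with a Boolean condition $\gamma_i$ on a set of at most four *input variables*. The objects whose sets contain a given variable must be consecutive. The left items and the right items, with their enabling conditions, form two lists on disjoint inputs.

For a list, write the following constraints in CNF, with new Boolean variables $u_i,z_i$ and integer addition:
$$z_0=0,\qquad z_m=1,\qquad z_i=z_{i-1}+u_i,\qquad u_i\to\gamma_i\qquad(1\le i\le m).$$
A model sets exactly one *selector* $u_i$ to true. Object $i$ can be selected iff $\gamma_i$ holds. The bags consisting of $z_{i-1},z_i,u_i$ and the inputs of object $i$ form a path decomposition of constant width.

For a left and a right list on disjoint inputs, let $\Gamma$ be the conjunction of the two formulas, with selectors $u_i$ and $v_j$ and separate counters. We concatenate the two decompositions.

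**Lemma 10.** *Give each object $o$ of the two lists an address $\alpha(o)\in\Omega^\circ(H)$, where $H$ is a set of $s$ new atoms. There is a program $\mathcal E$ in $\Pi$, with a path decomposition of width $s+O(1)$, that has the following property. Once the inputs are fixed by facts and constraints, $\mathcal E$ is consistent iff some left object and some right object have true conditions and the same address.*

*Proof.* For each non-input variable $z$ of $\Gamma$, take the rules $z\leftarrow{\sim}\bar z$ and $\bar z\leftarrow{\sim}z$. Write the clauses of $\Gamma$ as constraints. For each left object $i$, add the rules of $P_{\alpha(i)}$ with $u_i$ inserted into the positive body. For each right object $j$, do the same with $Q_{\alpha(j)}$ and $v_j$. In the propositional case, take $\Gamma$ itself and insert $\neg u_i$ or $\neg v_j$ into the added clauses.

The result lies in $\Pi$. In particular, in the tight case all positive dependencies lead from $H$ to selectors. By splitting, the program is consistent iff some model of $\Gamma$ extending the inputs selects $i,j$ with $P_{\alpha(i)}\cup Q_{\alpha(j)}$ consistent. By Lemma 4(3), this means $\alpha(i)=\alpha(j)$.

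For the decomposition, add $H$ to every bag and $\bar z$ to every bag that contains $z$. ∎

When $m$ distinct addresses are needed, we take the least $s\geq 6$ with $|\Omega^\circ(H)|\ge m$. For large $m$, this gives
$$f(s-c_1-1)<m.\tag{3}$$
Since $f(j+1)\le f(j)^2$ for large $j$, the construction takes time polynomial in $m$ and the lengths of the lists.

**Lemma 11.** *Under each of the six unstarred semantics, existence and credulous reasoning with RCs in $\Pi$ satisfy (L) for $F=f$.*

*Proof.* Assign distinct addresses to the at most $2n$ names, and apply Lemma 10 to the items. The AF has mutually attacking arguments $x,\bar x$ for each $x\in X$, and an isolated argument $g$. Let $C(g)=\mathcal E$, and leave all other RCs empty.

A set $E$ survives iff $g\in E$ and $E\cap X$ has no collision. Every $X'\subseteq X$ equals $E\cap X$ for some stable set $E$, and this set contains $g$. By (2), under each of the six semantics, an extension exists iff $g$ is credulously accepted iff $\varphi$ is satisfiable.

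Adding $g$ to all bags and $\bar x$ next to $x$ keeps the width at $s+O(1)$. Now apply (3) and Observation 3. ∎

**The Frame.** The remaining reductions share the following AF, in the style of [6]. For each $x\in X$, it has mutually attacking *$X$-literals* $x,\bar x$. Each $X$-literal attacks a self-attacking *marker* of its own. Further, there are mutually attacking arguments $g,q$ and a self-attacking argument $b$, which is attacked by $g$. The query is $q$.

We never add attacks on $X$-literals, markers, $b$, or $q$. So a conflict-free set has a marker in its range iff it contains the corresponding literal, and it has $b$ in its range iff it contains $g$.

**Lemma 12.** *Condition (L) holds in Theorem 6(3) for RCs in $\Pi$.*

*Proof.* We compare names bit by bit, so that $O(\log n)$ addresses suffice. Reserve two new names, one for each side. The *effective name* of an item is its name if it is enabled, and the reserved name of its side otherwise. Encode all names by distinct strings of $\ell=\lceil\log_2(2n+2)\rceil$ bits.

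For a side with $m$ items, introduce variables $y_1,\dots,y_{m-1}$ and constants $y_0=0$, $y_m=1$. Item $i$ is *challenged* if $y_{i-1}=0$ and $y_i=1$. Every assignment challenges some item, and each item is the only challenged one under some assignment. Let $Y$ collect these variables for both sides.

The objects of the two lists are the triples $(i,p,e)$ of an item $i$, a position $1\le p\le\ell$, and a bit $e$, ordered by $i$. The condition of $(i,p,e)$ says that $i$ is challenged and that bit $p$ of its effective name is $e$. It uses at most two variables of $X$ and two of $Y$. A left object gets address $(p,e)$ and a right object gets address $(p,1-e)$, where we identify these $2\ell$ pairs with distinct members of $\Omega^\circ(H)$.

The program $\mathcal E$ of Lemma 10 is consistent under $X'\cup Y'$ iff some challenged left item and some challenged right item have different effective names. Therefore
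$$X'\text{ has no collision}\iff\mathcal E\text{ is consistent under }X'\cup Y'\text{ for all }Y'\subseteq Y.\tag{4}$$

Add mutually attacking arguments $y,\bar y$ for $y\in Y$ to the frame. Let $C(g)=\mathcal E$ and $C(q)=\{{}\leftarrow q\}$, and leave the other RCs empty. In the propositional case, $C(q)$ is the clause $\neg q$. A conflict-free set survives iff it contains $q$, or it contains $g$ and makes $\mathcal E$ inconsistent.

Call a conflict-free set *full* if it contains one argument of each mutually attacking pair. A full set is admissible. Its range consists of all paired arguments, the markers of its $X$-literals, and also $b$ if it contains $g$.

Suppose $X'$ has no collision, and take a full set $E\ni q$ with $E\cap X=X'$. A conflict-free set with strictly larger range has the same $X$-literals and contains $g$. By (4), it does not survive. So $E$ is a $\sigma^\ast$-extension.

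Suppose instead that every $X'$ has a collision. Extend any conflict-free $E\ni q$ to a full set $E'$. By (4), some full set with $g$ and the same $X$-literals as $E'$ survives. Its range strictly contains $E^+$, so $E$ is not a $\sigma^\ast$-extension. By (2), the reduction is correct.

Put $g,q,b$ in all bags, and put complements and markers next to their variables. The width is $s+O(1)$. By (3), $f(s-c_1-3)\le\ell/2$ for large $n$. Thus $2^{f(s-c_1-3)}\le2n$, and Observation 3 applies. ∎

The last reduction compares addresses by attacks alone.

**Lemma 13.** *For ordinary AFs, $\mathrm{cred}_\sigma$ satisfies (L) with $F(k)=d^k/\sqrt k$. So do $\mathsf{cons}_\sigma$ and $\mathrm{cred}_\sigma$ for simple, propositional, and tight RCs, and $\mathrm{cred}_{\sigma^\ast}$ for simple RCs.*

*Proof.* Let $H$ be a set of $s$ new arguments. For stag, an address is a pair $(U,V)$ of disjoint subsets of $H$ with $|U|=|V|$. For semiSt, it additionally has a set $I\subseteq H\setminus(U\cup V)$. The addresses are counted by the even terms of (1), so there are $\Theta(d^s/\sqrt s)$ of them. Take the least $s$ that provides $2n$ addresses, and assign distinct addresses to the names.

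Let $\Gamma$ be the selection formula for the items, together with the clause $z\vee\neg z$ for each of its variables. Extend the frame by $H$ and the following.

- Each non-input variable $z$ of $\Gamma$ gives mutually attacking literals $z,\bar z$.
- Each clause gives a self-attacking *clause argument*, which is attacked by its literals.
- For a left item $i$ whose address has the sets $U,V$, the selector $u_i$ attacks all of $U$ and is attacked by all of $V$.
- For a right item $j$ whose address has the sets $U,V$, the selector $v_j$ attacks all of $V$ and is attacked by all of $U$.

Let $E(X')$ consist of $q$ and the $X$-literals true under $X'$.

Both cases below use the following argument. Suppose a conflict-free set $D$ contains a literal of every clause of $\Gamma$. Then it describes a model of $\Gamma$ and selects enabled items $i$ and $j$. Let their addresses have the sets $U,V$ and $U',V'$, respectively. The selectors in $D$ attack exactly $U\cup V'$ within $H$. If they attack all of $V\cup U'$, then $V\subseteq V'$ and $U'\subseteq U$. Consequently,
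$$|V|\le|V'|=|U'|\le|U|=|V|,\qquad\text{so}\qquad(U,V)=(U',V').\tag{5}$$

**Stage.** Let $q$ attack every argument outside the frame. Then every conflict-free set containing $q$ lies in some $E(X')$. The range of $E(X')$ misses only $b$ and the markers of the false literals. By (2), it suffices to show that a conflict-free set with strictly larger range exists iff $X'$ has a collision.

Such a set $D$ has the same $X$-literals and contains $g$, so $q\notin D$. Its range contains all clause arguments, so it selects items $i,j$ as above. Each member of $V\cup U'$ attacks a selector in $D$ and is therefore not in $D$. It must then be attacked by $D$, and only selectors can do so. By (5), we have a collision.

Conversely, take a collision with address $(U,V)$ and a model of $\Gamma$ that extends $X'$ and selects it. Let $D$ consist of $g$, the true literals, and $H\setminus(U\cup V)$. This set is conflict-free and has range $E(X')^+\cup\{b\}$.

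**Semi-stable.** Instead of the extra attacks from $q$, add the following for each item, with selector $u$ and address $(U,V,I)$:

- a clause argument for $\neg u\vee h$, for every $h\in I$;
- a self-attacking argument $p_u$ that is attacked by $\bar u$ and attacks all of $H\setminus I$.

Let all clause arguments attack $g$. Let $b$ attack $H$ and all non-input literals. An admissible set without $g$ then contains at most $q$ and $X$-literals. Each $E(X')$ is admissible.

We claim that some admissible set contains $g$ and the $X$-literals of $E(X')$ iff $X'$ has a collision. Such a set $D$ defends $g$, so it contains a literal of every clause and selects items $i,j$. Let $I$ be the third set in the address of $i$. Since $\bar u_i\notin D$, the new clauses give $I\subseteq D$. Since $D$ does not attack $p_{u_i}$, we also have $D\cap H\subseteq I$. The same holds for $j$, so both addresses have the same set $I$. Finally, $D$ defends $u_i$ and $v_j$, so its selectors attack $V\cup U'$. By (5), the addresses agree.

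Conversely, take a collision with address $(U,V,I)$ and a model of $\Gamma$ that extends $X'$ and selects it. Let $D$ consist of $g$, the true literals, and $I$. This set is conflict-free, and it attacks all its attackers:

- $q$ and $b$ are attacked by $g$;
- clause arguments are attacked by true literals or by $I$;
- false literals, including unselected selectors, are attacked by their complements;
- $U\cup V$ is attacked by the two selected selectors;
- $p_u$ attacks $D$ only if $u$ is unselected, and then $\bar u\in D$.

This proves the claim.

Suppose $X'$ has no collision. An admissible set whose range contains $E(X')^+$ has the same $X$-literals. By the claim it omits $g$, so it lies in $E(X')$. Thus $E(X')$ is semi-stable. If $X'$ has a collision, then the set $D$ above has a range containing $E(X')^+\cup\{b\}$, so no subset of $E(X')$ is semi-stable. Every admissible set containing $q$ lies in some $E(X')$, so the reduction is correct by (2).

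**Width and RCs.** Start from the path decomposition of $\Gamma$. Put $H\cup\{g,q,b\}$ in all bags, and put complements and markers next to their variables. The neighbours of each clause argument and each $p_u$ now lie in one bag. Insert a copy of that bag and add the argument to it. The width is $s+O(1)$, so the choice of $s$ and Observation 3 give (L) for AFs.

Now let $C(q)$ be the clause $\neg q$ or the constraint ${}\leftarrow q$, and leave the other RCs empty. Exactly the sets containing $q$ survive, which gives (L) for $\mathsf{cons}_\sigma$ and $\mathrm{cred}_\sigma$. If instead $C(a)=\{\neg a\}$ for all $a$, then exactly the nonempty sets survive. The $\sigma^\ast$-extensions are then the nonempty $\sigma$-extensions of the AF, which gives (L) for $\mathrm{cred}_{\sigma^\ast}$. Neither choice changes the width. ∎

This completes the proof of Theorem 6. Applying Lemma 9 with $C(a)=\{\neg a\}$ for all $a$, together with Lemma 13, also settles frameworks without RCs.

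**Corollary 14.** *On AFs of treewidth $k\geq1$, credulous reasoning can be done in time $2^{O(3^k/\sqrt k)}\mathrm{poly}(|A|)$ under stage semantics and in time $2^{O(4^k/\sqrt k)}\mathrm{poly}(|A|)$ under semi-stable semantics. Under ETH, neither $O$ can be replaced by $o$.*

## 5 Conclusion and Future Work

Assuming ETH, we determined the cost of the problems in Table 1 up to an additive constant in the treewidth. The differences between the RC languages come from what crosses a separator. For formulas it is an assignment. Tight programs also need the side that supports each true atom, normal programs need an alternating order of derivation, and disjunctive programs need a family of smaller models.

Two questions remain. We did not treat simple RCs under conf, adm, comp, and stab, where the runtime is at most single exponential and our reductions do not apply. For normal RCs, a constant shift of $k$ changes $\mathrm{Fub}(k)$ by a polynomial factor. It would be interesting to determine this factor, as we did for tight RCs.
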